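# An accelerated nonlinear Céa lemma for energy minimisation with arbitrary sets of minimisers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an elliptic problem is discretised in a nonlinear approximation space, the computed solution carries an optimisation error on top of the best approximation error. Magueresse and Badia proved that, under directional convexity of the reduced energy, $n$ projected gradient steps bring this excess down to $O(n^{-1/2})$ in the energy norm. For basis functions with Lipschitz parametric derivatives, we improve the rate to $n^{-2}$, up to logarithmic factors, under the same convexity assumption. The parameter domain may be any compact convex set, and nothing is assumed about the shape of the set of minimisers. The method is a randomised inertial Gauss–Newton iteration, and its constants do not depend on the number of parameters. We also prove that the exponent $2$ is optimal among dimension-independent bounds.

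## 1. Introduction

Free-knot splines, radial bases and neural networks approximate the solution $u^\star$ of a partial differential equation with basis functions that depend on tunable parameters. In a linear space, Céa's lemma shows that one Galerkin solve gives the best approximation in the energy norm. In a nonlinear space $V$, the parameters come from a non-convex optimisation problem, and an error estimate must account for the work spent on it.

Magueresse and Badia [1] obtained such an estimate, building on [3], and applied it to free-knot B-splines in [2]. They eliminate the linear parameters and assume that, near its minimisers, the reduced energy is convex on the segment from each point to a nearest minimiser. The first-order form of this *directional convexity* is also known as the aiming condition [4]. For projected gradient descent, their main result [1, Lemma 5 and Corollary 1] is
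$$\|u_n-u^\star\|_a^2\le \inf_{u\in V}\|u-u^\star\|_a^2+\frac{L\delta_0^2}{n}. \tag{1}$$
Here $L$ is the Lipschitz constant of the reduced gradient, the step size is $1/L$, and $\delta_0$ is the initial distance to the minimisers. In the norm itself, the excess error is $O(n^{-1/2})$. Later work on Gaussian bases [5] treats colliding basis functions and proves convergence to stationary points.

For convex objectives, momentum improves $1/n$ to $1/n^2$ [6]. Up to logarithms, this remains true for quasar-convex objectives [7], also under convex constraints [8]. Applied to the energy, these results give $n^{-1}$ in the norm. They require one minimiser to serve as the reference for all points, which forces the set of minimisers to be star-shaped. Acceleration near more general sets has been proved under strong aiming or Polyak–Łojasiewicz conditions [9, 10, 11]. These conditions imply quadratic growth, which directional convexity does not.

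A second line of work linearises the residual and keeps the norm intact [12, 13]. Accelerated Gauss–Newton methods of this kind reach the rate $n^{-2}$ when the linearised model lies below the objective [13, 14, 15]. For the norm of a nonlinear residual, this is a much stronger requirement than directional convexity.

### Contributions

We prove that $n$ evaluations of the basis functions and their first derivatives suffice to obtain
$$\|u_n-u^\star\|_a\le \inf_{u\in V}\|u-u^\star\|_a+\widetilde O\!\left(\frac{Mr^2}{n^2}\right) \tag{2}$$
with high probability (Theorem 1). Here $r$ bounds the initial distance to the minimisers, $M$ is the Lipschitz constant of the derivative of the reduced realisation, and $\widetilde O$ hides logarithms. The exponent is four times that of (1), and twice what acceleration of the energy gives in the convex case. Theorem 2 shows that it is optimal. Under the hypotheses of (1) alone, the same method replaces $1/n$ in (1) by $\widetilde O(n^{-2})$.

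The main difficulty is that the nearest minimiser may jump. Gradient flow decreases the distance to the minimisers, but an implicit or Gauss–Newton step need not. We therefore accelerate an exact flow and sample its endpoint with negligible bias. The sampling noise can raise the objective sharply, so after each sample the force is switched off and then restored exponentially. A potential that looks a short way ahead shows that this costs only a fraction of the dissipated energy.

Several ingredients are borrowed:

- The flow is a variant of inertial dynamics with Hessian-driven damping [16].
- Exponential waiting times come from continuized acceleration [17, 18].
- The sampler combines a randomised backward Euler scheme [19] with multilevel debiasing [20], which was used for accelerated proximal methods in [21].
- The lower bound adapts the constructions of [6, 23].

The result has three limitations. We treat the Euclidean geometry, whereas [1] also allows other Bregman divergences. Estimate (2) needs basis functions that are differentiable in the energy space, as in the sufficient conditions of [1]. Finally, the logarithmic factors are large, and we make no claim of practical efficiency.

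## 2. Abstract setting

### 2.1. Continuous problem

Let $U$ be a Hilbert space, $a$ a symmetric, continuous and coercive bilinear form on $U$, and $\ell$ a continuous linear form. Write $\|u\|_a^2=a(u,u)$. The energy $\mathcal J(u)=\frac12a(u,u)-\ell(u)$ has a unique minimiser $u^\star$, and
$$\mathcal J(u)-\mathcal J(u^\star)=\tfrac12\|u-u^\star\|_a^2. \tag{3}$$
The value $\mathcal J(u^\star)$ is not assumed known. We only use a bound $\bar{\mathcal E}\ge\|u^\star\|_a$, such as the one given by the Lax–Milgram lemma.

### 2.2. Nonlinear approximation space and reduced energy

Let $\varphi_1(\xi),\dots,\varphi_{n_{\rm L}}(\xi)\in U$ depend on a parameter $\xi\in\mathbb X\subset\mathbb R^{n_{\rm NL}}$, and let $V$ be the union of their spans. The *reduced realisation* $\mathcal R(\xi)$ is the Galerkin approximation of $u^\star$ in the span at $\xi$. Set
$$\mathcal K=\mathcal J\circ\mathcal R,\qquad \mathcal E(\xi)=\|\mathcal R(\xi)-u^\star\|_a,\qquad \mathcal E^\star=\inf_{\mathbb X}\mathcal E=\inf_{u\in V}\|u-u^\star\|_a .$$
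Galerkin orthogonality gives $\mathcal E\le\bar{\mathcal E}$.

**Assumption 1.** The set $\mathbb X$ is convex and compact, and $\mathcal K$ has an $L$-Lipschitz gradient on $\mathbb X$.

By passing to the affine hull, we may suppose that $\mathbb X$ has interior points. We denote its diameter by $d_{\mathbb X}$, its normal cone by $N_{\mathbb X}$, and the Euclidean projection onto it by $\Pi$. Let $\mathbb X^\star$ be the set of minimisers of $\mathcal K$, and let $\delta(\xi)$ be the Euclidean distance from $\xi$ to $\mathbb X^\star$.

**Assumption 2 (Directional convexity).** There is $\rho>0$ such that every $\xi\in\mathbb X$ with $\delta(\xi)\le\rho$ has a nearest point $p\in\mathbb X^\star$ for which $\mathcal K$ is convex on $[\xi,p]$.

Estimate (1) holds under Assumptions 1 and 2 whenever $\delta_0\le\rho$. These assumptions allow irregular sets of minimisers. For example, $(\xi_1^2+\xi_2^2-1)^2+\xi_3^2\xi_4^2$ is directionally convex near its zero set. That set is not star-shaped, and the nearest-point map is multivalued in each of its neighbourhoods.

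**Assumption 3.** The map $\mathcal R:\mathbb X\to U$ is differentiable, and there is $M>0$ such that
$$\|(\nabla\mathcal R(\xi)-\nabla\mathcal R(\eta))h\|_a\le M|\xi-\eta||h|\qquad(\xi,\eta\in\mathbb X,\ h\in\mathbb R^{n_{\rm NL}}).$$

Assumption 3 holds if the Gram matrix of $\varphi$ is uniformly positive definite and $\varphi$ has a Lipschitz derivative with values in $U^{n_{\rm L}}$. Indeed, $\mathcal R$ is then the product of the load vector, the inverse stiffness matrix and $\varphi$, each of which has a Lipschitz derivative. These are Assumptions 1, 3 and 4b of [1] with exponent one, which are used there to obtain the constant $L$.

### 2.3. Objectives with convex models

The following definition lets us treat the energy and the error norm together.

**Definition 1.** An *admissible objective* is a function $F:\mathbb X\to\mathbb R$ with Lipschitz gradient, whose minimum $F^\star$ is attained exactly on $\mathbb X^\star$, together with continuous convex *models* $F_\eta:\mathbb X\to\mathbb R$, $\eta\in\mathbb X$, such that:

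- **(F1)** $|F(\xi)-F_\eta(\xi)|\le\frac12|\xi-\eta|^2$ for all $\xi,\eta\in\mathbb X$;
- **(F2)** if $\delta(\xi)\le\rho$, some nearest $p\in\mathbb X^\star$ satisfies $\langle\nabla F(\xi),\xi-p\rangle\ge\frac12(F(\xi)-F^\star)$.

The Lipschitz constant of $\nabla F$ enters none of our estimates. The convex function $F_\eta$ agrees with $F$ to first order at $\eta$, so (F1) implies
$$F(\xi)\ge F(\eta)+\langle\nabla F(\eta),\xi-\eta\rangle-\tfrac12|\xi-\eta|^2. \tag{4}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

1. *Under Assumption 3, for every number $\underline{\mathcal J}<\mathcal J(u^\star)$, the objective and models*
$$F(\xi)=\frac{\sqrt{2(\mathcal K(\xi)-\underline{\mathcal J})}}{M},\qquad F_\eta(\xi)=\frac{\sqrt{2\big(\mathcal J(\mathcal R(\eta)+\nabla\mathcal R(\eta)(\xi-\eta))-\underline{\mathcal J}\big)}}{M} \tag{5}$$
*are admissible, and $F-F^\star\le\bar{\mathcal E}/M$.*
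2. *The objective $F=\mathcal K/L$, with its tangent planes as models, is admissible, and $F-F^\star\le\bar{\mathcal E}^2/(2L)$.*

*Proof.* See Appendix A.1.

For an admissible objective, we fix a number $\Sigma\ge d_{\mathbb X}^2+\max_{\mathbb X}F-F^\star$. The letters $c$ and $C$ denote positive absolute constants, and $C$ may change from line to line.

## 3. Algorithm

The basic operation is the strongly convex problem
$$\mathtt{Step}(\eta,y_0,\lambda)=\arg\min_{y\in\mathbb X}\Big\{F_\eta(y)+\frac{|y-y_0|^2}{2\lambda}\Big\}.$$
We count each call as one *evaluation*. For tangent planes, it costs one iteration of the method in [1]. For (5), it is a regularised Gauss–Newton step of the type introduced in [12]. It needs $\varphi(\eta)$, $\nabla\varphi(\eta)$ and $n_{\rm NL}+1$ solves with the same stiffness matrix.

The method depends on an integer $\kappa$, which will be logarithmic in the accuracy. Throughout, $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$. Put
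$$s=\kappa^{-4},\qquad\Gamma=\kappa^5,\qquad\omega(t)=\min\{1,e^{\Gamma(t-s)}\}.$$
The weight $\omega$ rises from $e^{-\kappa}$ to $1$ on $[0,s]$.

### 3.1. Reference flow

A *state* is a pair $(\xi,v)$ with $\xi\in\mathbb X$ and $\xi-v\in\mathbb X$. Given a state, let $b(t)=\xi-(1-t)v$ and consider
$$\dot x=x-b(t)-g,\qquad g\in\omega(t)\nabla F(x)+N_{\mathbb X}(x),\qquad x(0)=\xi. \tag{6}$$
For a closed convex set $\mathbb X$ and a Lipschitz field $G$, the inclusion $\dot x\in G(t,x)-N_{\mathbb X}(x)$ has a unique locally absolutely continuous solution from every initial point in $\mathbb X$ [22, Chapter III]. Hence (6) defines a curve $x:[0,\infty)\to\mathbb X$. Its deviation from straight motion, $z(t)=x(t)-\xi-tv$, satisfies
$$z(0)=0,\qquad x-b=v+z,\qquad\dot z=z-g. \tag{7}$$

### 3.2. Sampling the flow

For $\lambda<1$, let $\operatorname{Prox}_\lambda(y_0)$ be the minimiser of $F(y)+|y-y_0|^2/(2\lambda)$ over $\mathbb X$. It is unique by (4).

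Fix $T\in(0,1]$ and a level $l\ge0$, and put $m=2^l\kappa^8$ and $h=T/m$. Draw independent times $t_j$ uniformly from $[jh,(j+1)h]$, $0\le j<m$. Starting from $z_0=0$, set
$$z_{j+1}=\operatorname{Prox}_{\lambda_j}\!\Big(\xi+t_jv+\frac{z_j}{1-h}\Big)-\xi-t_jv,\qquad\lambda_j=\frac{h\,\omega(t_j)}{1-h}. \tag{8}$$
In the computation, each $\operatorname{Prox}_\lambda(y_0)$ is replaced by $10\kappa$ iterations of $\eta\leftarrow\mathtt{Step}(\eta,y_0,\lambda)$, started at $\xi$. Denote the final vector $z_m$ by $z^{(l)}$.

The routine $\mathtt{Sample}(\xi,v,T)$ draws $l\ge1$ with probability $2^{-l}$ and returns
$$\hat z=\begin{cases}z^{(0)}+2^l\,(z^{(l)}-z^{(l-1)})&\text{if }l\le3\kappa,\\ z^{(0)}&\text{otherwise.}\end{cases}$$

**Lemma 2 (Sampling error).** *The routine uses at most $C\kappa^{10}$ evaluations in expectation. Its error $\varepsilon=\hat z-z(T)$ satisfies*
$$|\mathbb E\varepsilon|\le Ce^{-\kappa}\sqrt\Sigma,\qquad\mathbb E|\varepsilon|^2\le C\kappa^{-7}\int_0^T|\dot z|^2\,dt+Ce^{-2\kappa}\Sigma .$$

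*Proof.* See Appendix A.3.

### 3.3. Inertial iteration

**Algorithm 1.** Given an admissible objective, a point $\xi_0\in\mathbb X$, and integers $N\ge1$ and $\kappa\ge\kappa_0$:

1. Set $\xi=\mathtt{Step}(\xi_0,\xi_0,1/4)$, $v=0$ and $A=2$.
2. Repeat $\kappa^2N$ times:
   - draw an exponential variable of rate $\kappa$, and let $T$ be its minimum with $1$;
   - set $\xi_+=\Pi\big(\xi+Tv+\mathtt{Sample}(\xi,v,T)\big)$;
   - set $A_+=A+\kappa^{-2}$ and $v_+=\dfrac{A-T}{A_+}\,\big(\xi_+-b(T)\big)$;
   - replace $(\xi,v,A)$ by $(\xi_+,v_+,A_+)$.
3. Return $\mathtt{Step}(\xi,\xi,1/4)$.

The point $\xi_+-v_+$ lies between $\xi_+$ and $b(T)\in\mathbb X$, so every iterate is a state.

### 3.4. Search for the energy level

Objective (5) needs a good lower bound on $\mathcal J(u^\star)$, which we find by trial. Fix a tolerance $\epsilon$. Keep the point $\xi_{\min}$ of lowest energy returned so far, initially $\xi_0$.

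A *sweep* forms the trial values
$$\underline{\mathcal J}=\mathcal K(\xi_{\min})-\tau^2/2,\qquad\tau=2\epsilon,4\epsilon,8\epsilon,\dots,\quad\tau\le2\bar{\mathcal E}.$$
For each of them it runs Algorithm 1 on (5), always from $\xi_0$. It then updates $\xi_{\min}$.

A run is abandoned if it exceeds the evaluation budget in Lemma 6 below. It is also abandoned if the quadratic under the square root in one of its models is not positive on all of $\mathbb R^{n_{\rm NL}}$. The second test keeps all subproblems convex, and is never triggered when $\underline{\mathcal J}<\mathcal J(u^\star)$.

## 4. Convergence analysis

We prove one estimate for the distance and one for the energy along the reference flow. We then combine them into a Lyapunov function for Algorithm 1 and deduce the Céa estimate. In Sections 4.1 and 4.2, $F$ is any admissible objective, normalised so that $F^\star=0$.

### 4.1. Estimates along the reference flow

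Write
$$D=\tfrac12\delta^2,\qquad Q=D(\xi)-D(\xi-v),\qquad f(t)=F(x(t)).$$
The difference $Q$ plays the role of a directional derivative of $D$, which need not be differentiable.

**Lemma 3 (Distance).** *If $9(\delta(\xi)+|v|)\le\rho$, then for $0\le T\le1$,*
$$D(x(T))\le D(\xi)+TQ+\int_0^T\Big(4|v|^2+3|z|^2-\tfrac12\omega f\Big)\,dt .$$

*Proof.* See Appendix A.4.

Sampling errors may make $F(\xi)$ large, so it cannot serve as the potential energy. We use instead
$$\mathcal P(\xi,v)=\int_0^se^{-\kappa t}\min_{y\in\mathbb X}\big\{\dot\omega(t)F(y)+2\Gamma^2|\xi+tv-y|^2\big\}\,dt ,$$
which is small when the line ahead of $\xi$ passes close to points where $F$ is small. The total energy is
$$\mathcal H(\xi,v)=\tfrac\beta2|v|^2+\mathcal P(\xi,v),\qquad\beta=1-1/\kappa .$$
For a function $\chi$ of time, let $[\chi]=\int_0^\infty e^{-\kappa t}\chi(t)\,dt$. Define
$$I=[\,|\dot z|^2],\qquad W=\kappa[\omega f].$$

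**Lemma 4 (Energy balance).** *For every state,*
$$\tfrac\beta2\,\kappa[\,|v+z|^2]+W+\tfrac12I\le\mathcal H(\xi,v)+e^{-\kappa}\Sigma .$$

*Proof.* See Appendix A.5.

### 4.2. Global convergence of the inertial iteration

The dissipation $I$ in Lemma 4 absorbs the sampling error of Lemma 2.

**Lemma 5 (Lyapunov function).** *There is an absolute constant $B$ such that, for every state and every $A\ge2$,*
$$\mathcal L:=D(\xi)+AQ+BA^2\mathcal H(\xi,v)\ \ge\ \tfrac14\delta(\xi)^2+A^2\big(|v|^2+\mathcal P(\xi,v)\big). \tag{9}$$
*If $\mathcal L\le(\rho/27)^2$, its value after one iteration satisfies*
$$\mathbb E\mathcal L_+\le\mathcal L+CA^2\kappa^6e^{-\kappa}\Sigma .$$

*Proof.* See Appendix A.6.

**Lemma 6 (Global convergence).** *Let $r>0$ satisfy $\delta(\xi_0)\le r\le c\rho$, and let $\kappa\ge\max\{\kappa_0,\,2\ln(N^3\Sigma/r^2)\}$. With probability at least $1/2$, Algorithm 1 uses at most $C\kappa^{12}N$ evaluations and returns a point $\xi$ with*
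$$F(\xi)-F^\star\le Cr^2/N^2 .$$

*Proof.* See Appendix A.7.

### 4.3. Nonlinear Céa's lemma

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\delta(\xi_0)\le r\le\min\{c\rho,d_{\mathbb X}\}$ and $0<\alpha<1$.*

1. *Under Assumption 3, let $0<\epsilon\le Mr^2$. With probability at least $1-\alpha$, the method of Section 3.4 returns $\xi\in\mathbb X$ such that*
$$\|\mathcal R(\xi)-u^\star\|_a\le\inf_{u\in V}\|u-u^\star\|_a+\epsilon .$$
*The number of evaluations is at most*
$$C\Lambda^{14}\sqrt{\frac{Mr^2}{\epsilon}},\qquad\Lambda=\ln\Big(2+\frac{Md_{\mathbb X}^2+\bar{\mathcal E}}{\alpha\epsilon}\Big).$$
2. *Without Assumption 3, let $0<\epsilon\le Lr^2$. With probability at least $1-\alpha$, independent runs of Algorithm 1 on $\mathcal K/L$ give $\xi\in\mathbb X$ such that*
$$\|\mathcal R(\xi)-u^\star\|_a^2\le\inf_{u\in V}\|u-u^\star\|_a^2+\epsilon .$$
*The number of evaluations is at most $C\Lambda^{13}\sqrt{Lr^2/\epsilon}$, where now $\Lambda=\ln\big(2+(Ld_{\mathbb X}^2+\bar{\mathcal E}^2)/(\alpha\epsilon)\big)$.*

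*Proof.* See Appendix A.8, where the parameters are specified.

Part 1 is estimate (2). It does not involve $L$, the size of $\nabla\mathcal R$, or any lower bound on the singular values of $\nabla\mathcal R$.

**Remark.** Suppose that $\mathcal E^\star>0$ is small and that the goal is quasi-optimality, $\mathcal E(\xi)\le2\mathcal E^\star$. Estimate (1) guarantees this after $O((\mathcal E^\star)^{-2})$ evaluations. An accelerated bound on the energy needs $\widetilde O((\mathcal E^\star)^{-1})$. Part 1 needs $\widetilde O((\mathcal E^\star)^{-1/2})$.

Theorem 1 starts within a fixed fraction of the radius $\rho$. An initial phase of projected gradient descent extends the rate to the whole basin considered in [1].

**Corollary 1.** *Let Assumptions 1–3 hold and $\delta(\xi_0)\le\rho$. For all sufficiently large $n$, one can compute with $n$ evaluations a function $u_n\in V$ such that*
$$\mathbb E\|u_n-u^\star\|_a\le\inf_{u\in V}\|u-u^\star\|_a+\frac{CM\rho^2(\ln n)^{28}}{n^2}.$$

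*Proof.* See Appendix A.9.

### 4.4. Optimality of the exponent

Consider any randomised algorithm that knows $U$, $a$, $\ell$ and $\mathbb X$. It observes $\varphi$ and $\nabla\varphi$ at $n$ adaptively chosen points of $\mathbb X$, and then outputs a parameter $\xi\in\mathbb X$.

**Theorem 2.** *For every $n\ge1$ and $\mathcal E^\star\in[0,1/5]$, there is a family of problems on the unit ball of some $\mathbb R^{n_{\rm NL}}$ with the following properties. Each problem has best approximation error $\mathcal E^\star$ and a convex reduced energy. Each satisfies Assumptions 1–3 with $M=\bar{\mathcal E}=1$, $\delta(0)\le1$ and arbitrary $\rho$. For every algorithm as above, there is a problem in the family on which*
$$\mathcal E(\xi)\ge\mathcal E^\star+\frac1{200(n+1)^2}$$
*with probability at least $9/10$.*

*Proof.* See Appendix A.10.

The dimension in Theorem 2 grows with $n$, so the theorem does not exclude faster rates with dimension-dependent constants.

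## 5. Conclusion

Under directional convexity and a Lipschitz derivative of the reduced realisation, the optimal dimension-independent rate in the nonlinear Céa lemma is $n^{-2}$ in the energy norm, up to logarithms. Neither convex constraints nor an irregular set of minimisers affects this rate. We do not know whether a deterministic method can attain it in the same generality, or whether it extends to directional convexity defined by a non-Euclidean Bregman divergence.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $\delta(\xi)\le\rho$, and take $p$ from Assumption 2. Convexity on $[\xi,p]$ gives
$$\langle\nabla\mathcal K(\xi),\xi-p\rangle\ge\mathcal K(\xi)-\mathcal K(p).$$
Part 2 follows from this inequality, Taylor's formula and (3).

For part 1, put $\sigma^2=2(\mathcal J(u^\star)-\underline{\mathcal J})>0$. By (3),
$$\sqrt{2(\mathcal J(u)-\underline{\mathcal J})}=\sqrt{\|u-u^\star\|_a^2+\sigma^2}.$$
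This function of $u$ is convex and $1$-Lipschitz in the energy norm. Hence the models are convex, and $F-F^\star\le\bar{\mathcal E}/M$. The Taylor remainder of $\mathcal R$ has norm at most $\frac M2|\xi-\eta|^2$, which gives (F1). The gradient $\nabla F=\nabla\mathcal K/(M^2F)$ is Lipschitz because $F\ge\sigma/M$. Finally,
$$\langle\nabla F(\xi),\xi-p\rangle\ge\frac{F(\xi)^2-(F^\star)^2}{2F(\xi)}\ge\frac{F(\xi)-F^\star}2. \qquad\square$$

### A.2. Tools for Lemmas 2–6

In Appendices A.2–A.7 we subtract $F^\star$ from $F$ and its models. This does not change the algorithm.

The function $D-\frac12|\cdot|^2$ is an infimum of affine functions, so it is concave. Thus, for $0\le t\le1$,
$$D((1-t)y_0+ty_1)\ge(1-t)D(y_0)+tD(y_1)-\tfrac12t(1-t)|y_1-y_0|^2. \tag{10}$$
In particular,
$$D(b(t))\ge D(\xi)-(1-t)Q-\tfrac12t(1-t)|v|^2. \tag{11}$$

Let $x$ be differentiable at $t>0$, and let $\nu\in N_{\mathbb X}(x(t))$. The function $\langle\nu,x(\cdot)\rangle$ is maximal at $t$, so $\langle\nu,\dot x(t)\rangle=0$. Therefore
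$$\langle g,\dot x\rangle=\omega\dot f\quad\text{almost everywhere}. \tag{12}$$
The same observation gives $|\dot x|\le|x-b-\omega\nabla F(x)|$. Hence $z$ and $\dot z$ grow at most linearly, and all weighted integrals below converge.

On $[0,1]$ we have $b(t)\in\mathbb X$. By (6) and (12), $|\dot x|^2=\langle x-b,\dot x\rangle-\omega\dot f$, and so $|\dot x|^2\le d_{\mathbb X}^2-2\omega\dot f$. Integration by parts gives $-\int_0^1\omega\dot f\le\max F$. Since $\dot z=\dot x-v$ and $|v|\le d_{\mathbb X}$,
$$\int_0^1|\dot z|^2\,dt\le4\Sigma. \tag{13}$$

Integration by parts also gives $\kappa[\chi]=\chi(0)+[\dot\chi]$. Taking $\chi=|z|^2$ and applying the Cauchy–Schwarz inequality, we obtain
$$\kappa[\,|z|^2]=2[\langle z,\dot z\rangle]\le4I/\kappa. \tag{14}$$

### A.3. Proof of Lemma 2

We first suppose that the proximal maps in (8) are exact. Define
$$\mathcal A_t(y)=\omega(t)\nabla F(\xi+tv+y)+N_{\mathbb X}(\xi+tv+y)-y .$$
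By (4), the operator $\mathcal A_t+2\,\mathrm{Id}$ is monotone. Equations (7) and (8) state that
$$-\dot z(t)\in\mathcal A_t(z(t))\ \text{ for almost every }t,\qquad\frac{z_j-z_{j+1}}h\in\mathcal A_{t_j}(z_{j+1}).$$
Introduce
$$\begin{aligned}E_j&=z_j-z(jh),& a_j&=z((j+1)h)-z(t_j),\\ w_j&=z_j-z_{j+1}+h\dot z(t_j),\qquad& \mu_j&=z(jh)-z((j+1)h)+h\dot z(t_j).\end{aligned}$$
Then $E_j+\mu_j=E_{j+1}+w_j$. Monotonicity gives $\langle w_j,E_{j+1}+a_j\rangle\ge-2h|E_{j+1}+a_j|^2$ almost surely. Consequently,
$$\begin{aligned}|E_j+\mu_j|^2&=|E_{j+1}|^2+2\langle w_j,E_{j+1}+a_j\rangle+|w_j-a_j|^2-|a_j|^2\\&\ge(1-8h)|E_{j+1}|^2-(1+8h)|a_j|^2 .\end{aligned}$$
The vector $\mu_j$ has mean zero and is independent of $E_j$. Both $\mathbb E|\mu_j|^2$ and $|a_j|^2$ are at most $h\int_{jh}^{(j+1)h}|\dot z|^2$. Since $h\le1/16$,
$$(1-8h)\,\mathbb E|E_{j+1}|^2\le\mathbb E|E_j|^2+3h\int_{jh}^{(j+1)h}|\dot z|^2\,dt .$$
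Iterating from $E_0=0$, with $mh\le1$, gives
$$\mathbb E|z^{(l)}-z(T)|^2\le C\,2^{-l}\kappa^{-8}\int_0^T|\dot z|^2\,dt. \tag{15}$$

By telescoping, $\mathbb E\hat z=\mathbb Ez^{(3\kappa)}$. The bias bound follows from (13), (15) and $2^{-3\kappa}\le e^{-2\kappa}$. Also by (15),
$$\mathbb E|\varepsilon|^2\le2\,\mathbb E|z^{(0)}-z(T)|^2+2\sum_{l=1}^{3\kappa}2^l\,\mathbb E|z^{(l)}-z^{(l-1)}|^2\le C\kappa^{-7}\int_0^T|\dot z|^2\,dt .$$

We now account for the inexact proximal maps. Let $y=\operatorname{Prox}_\lambda(y_0)$ and $\eta_+=\mathtt{Step}(\eta,y_0,\lambda)$. Denote by $\Psi$ and $\Psi_\eta$ the functions that these points minimise. Strong convexity of $\Psi_\eta$, property (F1) and $\Psi(y)\le\Psi(\eta_+)$ give
$$\frac{|\eta_+-y|^2}{2\lambda}\le\Psi_\eta(y)-\Psi_\eta(\eta_+)\le\tfrac12|y-\eta|^2+\tfrac12|\eta_+-\eta|^2\le\tfrac32|\eta-y|^2+|\eta_+-y|^2 .$$
Since $\lambda\le1/14$, each iteration at least halves the distance to $y$. Each proximal map is therefore computed with error at most $2^{-10\kappa}d_{\mathbb X}$.

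By monotonicity, the exact update $z_j\mapsto z_{j+1}$ is $(1-2h)^{-1}$-Lipschitz. The inexact solves thus change $z^{(l)}$ by at most $Cm2^{-10\kappa}d_{\mathbb X}$. They change $\hat z$ by at most
$$C\kappa^8\,4^{3\kappa}\,2^{-10\kappa}d_{\mathbb X}\le Ce^{-\kappa}\sqrt\Sigma .$$
Both error bounds follow.

The expected number of Euler steps is at most $\kappa^8\big(1+\sum_{l=1}^{3\kappa}2^{-l}2^{l+1}\big)\le C\kappa^9$. Each takes $10\kappa$ evaluations. $\square$

### A.4. Proof of Lemma 3

We first check that the flow stays where (F2) applies. Let $p_0\in\mathbb X^\star$ be nearest to $\xi$, and put $\varrho=\delta(\xi)+|v|$. Then $|b(t)-p_0|\le\varrho$ on $[0,1]$. By (4) and $f\ge0=F(p_0)$, we have $\langle g,x-p_0\rangle\ge-\frac12|x-p_0|^2$. Hence
$$\frac d{dt}|x-p_0|^2\le3|x-p_0|^2+2\varrho|x-p_0|\le4|x-p_0|^2+\varrho^2 .$$
Grönwall's inequality gives $|x-p_0|^2\le\frac54e^4\varrho^2\le\rho^2$ on $[0,1]$.

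Take a time at which (6) holds and $D\circ x$ is differentiable. Let $p$ be the nearest point to $x(t)$ given by (F2). The function $\frac12|x(\cdot)-p|^2$ touches $D\circ x$ from above at $t$, so the two derivatives agree:
$$\frac d{dt}D(x)=\langle x-p,x-b\rangle-\langle x-p,g\rangle .$$
Property (F2) and the definition of the normal cone give $\langle x-p,g\rangle\ge\frac12\omega f$. Moreover,
$$\langle x-p,x-b\rangle=\tfrac12|x-p|^2+\tfrac12|x-b|^2-\tfrac12|b-p|^2\le D(x)+\tfrac12|v+z|^2-D(b).$$
Set $q(t)=D(x(t))-D(\xi)-tQ$. Using (11), we obtain
$$\dot q\le q+\tfrac98|v|^2+|z|^2-\tfrac12\omega f,\qquad q(0)=0 .$$
Integrate with the factor $e^{T-t}$. Bounding this factor above by $e$ for the positive terms and below by $1$ for the negative term proves the lemma. $\square$

### A.5. Proof of Lemma 4

By (7), $\kappa[z]=[\dot z]=[z]-[g]$, so $\beta\kappa[z]=-[g]$. By (7) and (12),
$$\langle v,g\rangle=\langle\dot x-\dot z,g\rangle=\omega\dot f+|\dot z|^2-\langle z,\dot z\rangle .$$
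Combining these identities with (14) gives
$$\tfrac\beta2\big(\kappa[\,|v+z|^2]-|v|^2\big)=-[\omega\dot f]-I+\tfrac{1+\beta}2\,\kappa[\,|z|^2]\le-[\omega\dot f]-(1-4/\kappa)I .$$
Since $W=\omega(0)f(0)+[\dot\omega f]+[\omega\dot f]$, it follows that
$$\tfrac\beta2\kappa[\,|v+z|^2]+W+(1-4/\kappa)I\le\tfrac\beta2|v|^2+[\dot\omega f]+e^{-\kappa}\Sigma. \tag{16}$$

It remains to bound $[\dot\omega f]$. We have $\dot\omega=0$ for $t>s$ and $\dot\omega=\Gamma\omega$ for $t<s$. Fix $t<s$ and $y\in\mathbb X$, and put $d=\xi+tv-y$, so that $x-y=z+d$. By (4) and the definition of the normal cone,
$$\omega f\le\omega F(y)+\langle g,z+d\rangle+\tfrac12|z+d|^2 .$$
Multiply by $\Gamma$, substitute $g=z-\dot z$, and use $\Gamma|\dot z||d|\le\frac14|\dot z|^2+\Gamma^2|d|^2$. This gives
$$\dot\omega f\le\dot\omega F(y)+2\Gamma^2|d|^2+\tfrac14|\dot z|^2+3\Gamma|z|^2-\Gamma\langle z,\dot z\rangle .$$

Minimise over $y$ and integrate against $e^{-\kappa t}$ on $[0,s]$. Integration by parts shows that $\int_0^se^{-\kappa t}\langle z,\dot z\rangle\,dt\ge0$. The Cauchy–Schwarz inequality gives $e^{-\kappa t}|z(t)|^2\le tI$. Since $\Gamma s^2=\kappa^{-3}$,
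$$[\dot\omega f]\le\mathcal P(\xi,v)+(\tfrac14+3\kappa^{-3})I .$$
Inserting this into (16) proves the lemma for $\kappa\ge17$. $\square$

### A.6. Proof of Lemma 5

We will choose $B\ge16$. Since $\delta(\xi-v)\le\delta(\xi)+|v|$, we have $Q\ge-\delta(\xi)|v|-\frac12|v|^2$. Therefore
$$D(\xi)+AQ\ge\tfrac14\delta(\xi)^2-2A^2|v|^2,$$
and (9) follows. If $\mathcal L\le(\rho/27)^2$, then (9) gives $\delta(\xi)+|v|\le3\sqrt{\mathcal L}\le\rho/9$. So Lemma 3 applies.

*Step 1: error terms.* For every function $\chi\ge0$, the law of $T$ gives
$$\mathbb E\chi(T)\le\kappa[\chi]+e^{-\kappa}\chi(1),\qquad\mathbb E\int_0^T\chi\,dt=\int_0^1e^{-\kappa t}\chi\,dt. \tag{17}$$
In particular, $\frac1{2\kappa}\le\mathbb ET\le\frac1\kappa$. Put
$$v'=\xi_+-b(T),\qquad\theta=\frac{A-T}{A_+},\qquad\mathcal N=\frac I\kappa+\kappa^6e^{-\kappa}\Sigma .$$
Then $v_+=\theta v'$ and $A_+(1-\theta)=T+\kappa^{-2}\le2$.

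Since $\xi_+=\Pi(x(T)+\varepsilon)$, we have $|\xi_+-x(T)|\le|\varepsilon|$, and hence $|v'-v|\le|z(T)|+|\varepsilon|$. Lemma 2, (14), (17) and $|z(1)|\le2d_{\mathbb X}$ yield
$$\mathbb E|\varepsilon|^2\le C\kappa^{-6}\mathcal N,\qquad\mathbb E|v'-v|^2\le C\mathcal N,\qquad\mathbb E\int_0^T|z|^2\,dt\le C\mathcal N. \tag{18}$$

Let $y\in\mathbb X$ depend only on $T$. The projection is nonexpansive, so
$$\mathbb E\big(|\xi_+-y|^2\mid T\big)\le|x(T)-y|^2+\zeta,\qquad\zeta=2d_{\mathbb X}|\mathbb E(\varepsilon\mid T)|+\mathbb E(|\varepsilon|^2\mid T). \tag{19}$$
By Lemma 2 and (18), $\mathbb E\zeta\le C\mathcal N$.

*Step 2: distance terms.* Put $q_+=D(\xi_+)-D(\xi)-TQ$. Applying (10) on the segment $[\xi_+,b(T)]$ gives
$$A_+Q_+\le(A-T)\big(D(\xi_+)-D(b(T))\big)+\tfrac12(T+\kappa^{-2})|v'|^2 .$$
By (11), $D(\xi_+)-D(b(T))\le q_++Q+\frac12T|v|^2$. Hence
$$D(\xi_+)+A_+Q_+\le D(\xi)+AQ+(A+1-T)q_++\tfrac12AT|v|^2+\tfrac12(T+\kappa^{-2})|v'|^2 .$$
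Use (19) with $y$ a minimiser nearest to $x(T)$, and then Lemma 3:
$$\mathbb E(q_+\mid T)\le\int_0^T\big(4|v|^2+3|z|^2-\tfrac12\omega f\big)\,dt+\tfrac12\zeta .$$
We have $A\le A+1-T\le2A$, and (17) gives $\mathbb E\int_0^T\omega f\,dt\ge W/\kappa-e^{-\kappa}\Sigma$. With (18), we obtain an absolute constant $C_1\ge1$ such that
$$\mathbb E\big(D(\xi_+)+A_+Q_+\big)\le D(\xi)+AQ+\frac{C_1A}\kappa|v|^2-\frac A{2\kappa}W+C_1A\mathcal N. \tag{20}$$

*Step 3: potential energy.* In the definition of $\mathcal P(\xi_+,v_+)$, choose $y=x(T+t)$, the continuation of the old reference flow. This gives
$$\mathcal P(\xi_+,v_+)\le\chi(T)+2\Gamma^2\int_0^se^{-\kappa t}|d_t|^2\,dt,$$
where
$$\chi(t')=\int_0^se^{-\kappa t}\dot\omega(t)f(t'+t)\,dt,\qquad d_t=\big(\xi_+-x(T)\big)+t(v_+-v)-\big(z(T+t)-z(T)\big).$$
By Fubini's theorem, $\kappa[\chi]=\kappa[(\omega-\omega(0))f]\le W$. Also $\chi(1)\le\Sigma$. Thus $\mathbb E\chi(T)\le W+\mathcal N$.

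The first term of $d_t$ has norm at most $|\varepsilon|$. For the second, $|v_+-v|\le|v'-v|+2|v|/A$. For the third, we use
$$|z(t'+t)-z(t')|^2\le t\int_0^t|\dot z(t'+t'')|^2\,dt'',\qquad[\,|\dot z(\cdot+t'')|^2]\le e^{\kappa t''}I .$$
Together with (17) and $|z(1+t)-z(1)|\le2d_{\mathbb X}$, these give
$$e^{-\kappa t}\,\mathbb E|z(T+t)-z(T)|^2\le\kappa s^2I+4e^{-\kappa}\Sigma\qquad(0\le t\le s).$$
Since $\Gamma^2s=\kappa^6$ and $\Gamma^2s^3=\kappa^{-2}$, we conclude from (18) that
$$\mathbb E\mathcal P(\xi_+,v_+)\le W+\frac C{\kappa^2A^2}|v|^2+C\mathcal N. \tag{21}$$

*Step 4: kinetic energy.* We have
$$A_+^2|v_+|^2=(A-T)^2|v'|^2\le(A^2-AT)|v'|^2 .$$
Estimate (19) with $y=b(T)$, followed by (17), gives $\mathbb E|v'|^2\le\kappa[\,|v+z|^2]+C\mathcal N$. The inequality $|v'|^2\ge\frac12|v|^2-|v'-v|^2$ gives $\mathbb E(T|v'|^2)\ge|v|^2/(4\kappa)-C\mathcal N$.

Combine these bounds with (21), $A_+^2\le A^2+3A\kappa^{-2}$ and Lemma 4. For $\kappa_0$ large enough, there is an absolute constant $C_2$ such that
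$$\mathbb E\big(A_+^2\mathcal H_+\big)\le A^2\mathcal H-\frac{A^2}2I-\frac A{16\kappa}|v|^2+\frac{3A}{\kappa^2}W+C_2A^2\mathcal N. \tag{22}$$

*Step 5: conclusion.* Take $B=16C_1$ and add $B$ times (22) to (20). The terms in $|v|^2$ cancel. The coefficient of $W$ is nonpositive when $\kappa\ge6B$. The coefficient of $I$, including the part contained in $\mathcal N$, is nonpositive when $\kappa\ge2(C_1+BC_2)/B$. What remains is at most $CA^2\kappa^6e^{-\kappa}\Sigma$. $\square$

### A.7. Proof of Lemma 6

Let $\Phi(\xi)=\min_{y\in\mathbb X}\{F(y)+|y-\xi|^2\}$. Applying (F1) twice shows that $\eta=\mathtt{Step}(\xi,\xi,1/4)$ satisfies
$$F(\eta)+\tfrac32|\eta-\xi|^2\le\min_{y\in\mathbb X}\big\{F_\xi(y)+2|y-\xi|^2\big\}\le\tfrac52\Phi(\xi). \tag{23}$$
Since $\Phi(\xi_0)\le r^2$, the first state has $F(\xi)\le\frac52r^2$, $\delta(\xi)\le3r$ and $v=0$. As $\mathcal P(\xi,0)\le F(\xi)$, its Lyapunov value satisfies $\mathcal L_0\le C_3r^2$ for an absolute constant $C_3$.

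There are $\kappa^2N$ iterations, and $A\le3N$ throughout. For $\kappa_0$ large enough, the error terms in Lemma 5 sum to at most
$$C\kappa^8N^3e^{-\kappa}\Sigma\le N^3e^{-\kappa/2}\Sigma\le r^2 .$$
Put $C_4=4(C_3+1)$ and $c=1/(27\sqrt{C_4})$. Stop the sequence $\mathcal L_k$ when it first exceeds $C_4r^2$. Before that time, $\mathcal L_k\le(\rho/27)^2$, so Lemma 5 applies. The stopped final value is nonnegative and has expectation at most $(C_3+1)r^2$.

By Markov's inequality, the threshold is never exceeded with probability at least $3/4$. On this event, (9) with the final value $A=N+2$ gives
$$|v|^2+\mathcal P(\xi,v)\le C_4r^2/N^2 .$$

For $t<s$ we have $\dot\omega\le\Gamma^2$ and $|\xi-y|^2\le2|\xi+tv-y|^2+2|v|^2$. The minimum in the definition of $\mathcal P$ is therefore at least $\dot\omega(t)(\Phi(\xi)-2|v|^2)$. Since $\int_0^se^{-\kappa t}\dot\omega\,dt\ge\frac12$,
$$\Phi(\xi)\le2\mathcal P(\xi,v)+2|v|^2 .$$
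Now (23) bounds $F$ at the returned point by $5C_4r^2/N^2$.

By Lemma 2, the expected number of evaluations is at most $C\kappa^{12}N$. Four times this bound is exceeded with probability at most $1/4$. Both conclusions therefore hold with probability at least $1/2$. $\square$

### A.8. Proof of Theorem 1

*Part 1.* We may suppose that $\epsilon<\bar{\mathcal E}$, since otherwise $\xi_0$ is acceptable. Take $\Sigma=d_{\mathbb X}^2+\bar{\mathcal E}/M$. Choose the least $N$ for which the bound of Lemma 6 is at most $\epsilon/(20M)$, and the least $\kappa$ allowed there. Then $N\le C\sqrt{Mr^2/\epsilon}$. Also $\kappa\le C\Lambda$, because $\epsilon/M\le r^2\le d_{\mathbb X}^2$.

Let $\Delta=\mathcal E(\xi_{\min})-\mathcal E^\star$ at the start of a sweep, and suppose that $\Delta>\epsilon$. One of the trials has $\mathcal E(\xi_{\min})<\tau\le2\mathcal E(\xi_{\min})$. For this trial,
$$\sigma^2=2(\mathcal J(u^\star)-\underline{\mathcal J})=\tau^2-\mathcal E(\xi_{\min})^2>0 .$$
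So Lemma 1 applies, with $MF=\sqrt{\mathcal E^2+\sigma^2}$ and $MF^\star\le\tau\le2(\mathcal E^\star+\Delta)$.

With probability at least $1/2$, this run returns $\xi'$ with $MF(\xi')\le MF^\star+\epsilon/20$. The new gap $\Delta'=\mathcal E(\xi')-\mathcal E^\star$ then satisfies
$$\Delta'(\Delta'+2\mathcal E^\star)=(MF(\xi'))^2-(MF^\star)^2\le\frac\Delta{20}(4\mathcal E^\star+5\Delta)\le\frac\Delta2\Big(\frac\Delta2+2\mathcal E^\star\Big).$$
Hence $\Delta'\le\Delta/2$.

The gap never increases, so each sweep multiplies $\mathbb E(\Delta\,\mathbf 1_{\Delta>\epsilon})$ by at most $3/4$. After $S=\lceil4\ln(\bar{\mathcal E}/(\alpha\epsilon))\rceil$ sweeps,
$$\mathbb P(\Delta>\epsilon)\le(3/4)^S\,\bar{\mathcal E}/\epsilon\le\alpha .$$
There are $O(\Lambda)$ sweeps of $O(\Lambda)$ runs, and each run is limited to $C\kappa^{12}N$ evaluations.

*Part 2.* Take $F=\mathcal K/L$ and $\Sigma=d_{\mathbb X}^2+\bar{\mathcal E}^2/(2L)$. By (3), $\mathcal E^2-(\mathcal E^\star)^2=2L(F-F^\star)$. Apply Lemma 6 with $N=\lceil C\sqrt{Lr^2/\epsilon}\,\rceil$ and the least allowed $\kappa$, which is at most $C\Lambda$. Keep the best of $\lceil\log_2(1/\alpha)\rceil$ independent runs, each limited to the budget of that lemma. $\square$

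### A.9. Proof of Corollary 1

Let $r=\min\{c\rho,d_{\mathbb X}\}$. By compactness, $\mathcal E-\mathcal E^\star$ has a positive lower bound on $\{\xi\in\mathbb X:\delta(\xi)\ge r\}$. By (1), for large $n$, $\lfloor n/2\rfloor$ projected gradient steps reach a point with $\delta\le r$.

Apply Theorem 1 from that point, with $\alpha=n^{-3}$ and $\epsilon=C'Mr^2(\ln n)^{28}/n^2$. For large $n$ we have $\epsilon\le Mr^2$ and $\Lambda\le6\ln n$. A sufficiently large absolute constant $C'$ then keeps the cost below $n/2$. The failure event adds at most $\bar{\mathcal E}n^{-3}\le\epsilon$ to the expected error. $\square$

### A.10. Proof of Theorem 2

*Construction.* Let $k=n+1$, $y_0=k^{-1/2}$ and $\gamma=y_0/(4k)$. For orthonormal vectors $o_1,\dots,o_k\in\mathbb R^{n_{\rm NL}}$, put $y_j=\langle o_j,\xi\rangle$ and
$$q(\xi)=\frac18\sum_{j=1}^k\big(|y_j-y_{j-1}|-\gamma\big)_+^2 .$$
This function is convex, has a $1$-Lipschitz gradient, and vanishes at the unit vector $y_0\sum_jo_j$. On the unit ball it therefore satisfies $0\le q\le2$ and $|\nabla q|\le2$.

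Take $U=\mathbb R^2$ with the Euclidean product as $a$, and $u^\star=(1,0)$. Use the single basis function
$$\varphi=(\cos\vartheta,\sin\vartheta),\qquad\vartheta=\arcsin\mathcal E^\star+q/4\in[0,\pi/4].$$
Then
$$\mathcal E=\sin\vartheta,\qquad\mathcal K=\tfrac12(\sin^2\vartheta-1),\qquad\nabla\mathcal R=(-\sin2\vartheta,\cos2\vartheta)\otimes\nabla\vartheta .$$
The function $\sin^2$ is convex and increasing on $[0,\pi/4]$, so $\mathcal K$ is convex. The Lipschitz constant of $\nabla\mathcal R$ is at most $\frac14+2(\frac12)^2<1$. Thus the stated assumptions hold, and
$$\mathcal E-\mathcal E^\star\ge\frac q{4\sqrt2}. \tag{24}$$

*Information available to the algorithm.* Choose the frame $(o_j)$ uniformly at random. Consider a modified run in which the $j$th query is answered using only the first $j$ terms of $q$. Let $\xi_1,\dots,\xi_n$ be its queries and $\xi_k$ its output. Then $\xi_j$ depends only on the algorithm's random seed and on $o_1,\dots,o_{j-1}$.

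Given these data, each $o_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension $n_{\rm NL}-j+1$. Hence $\mathbb E\langle o_l,\xi_j\rangle^2\le1/(n_{\rm NL}-k)$. For $n_{\rm NL}\ge k+40k^2/\gamma^2$, Chebyshev's inequality and a union bound give
$$|\langle o_l,\xi_j\rangle|<\gamma/2\qquad\text{for all }1\le j\le l\le k$$
with probability at least $9/10$. On this event, the omitted terms vanish near each query. By induction, the modified run coincides with the true run.

*Error at the output.* On the same event, $|y_k|<\gamma/2$ at $\xi_k$, so
$$\sum_{j=1}^k\big(|y_j-y_{j-1}|-\gamma\big)_+\ge y_0-\gamma/2-k\gamma\ge y_0/2 .$$
The Cauchy–Schwarz inequality gives $q(\xi_k)\ge1/(32k^2)$. By (24), $\mathcal E(\xi_k)-\mathcal E^\star\ge1/(200k^2)$. This holds with probability at least $9/10$ for a random frame, and therefore for some fixed frame. $\square$
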